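# A Square-Root Strong Price of Anarchy for Egalitarian Coalition Formation with Monotone Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of a shared resource often organize themselves into groups of at most $K$ members and divide each group's cost by an agreed rule. The strong price of anarchy (SPoA) compares the cost of a stable grouping with that of the cheapest grouping. Chau, Elbassioni and Zhou state that the SPoA of egalitarian-split and Nash bargaining cost-sharing is $O(\log K)$ for monotone costs. We show that this statement is false, and we replace it by a sharp bound with a short, self-contained proof. All results concern non-negative monotone costs. (1) We give a taxi-sharing instance whose only stable structure costs $\Omega(\sqrt K)$ times the optimum. (2) We prove that the SPoA lies between $\sqrt{2K}-3$ and $\sqrt{2K}$. (3) We prove the logarithmic bound directly under the extra assumption that some social optimum has no negative egalitarian payment.

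## 1 Introduction

Households that pool their batteries, like passengers who share a taxi, must decide whom to share with and how to divide the bill. The two decisions are linked, because the rule for dividing the bill determines which partners are attractive. This paper determines how costly the resulting groups can be when every group divides its savings equally.

### 1.1 Egalitarian Cost-Sharing

Under the *egalitarian split*, all members of a coalition save the same amount relative to acting alone. Nash bargaining leads to the same division. For monotone costs and coalitions of size at most $K$, Chau and Elbassioni [1] gave the bound $O(\sqrt K\log K)$ on the cost-based SPoA of these rules. The main upper bound of Chau, Elbassioni and Zhou [2, Theorem 2] states an improvement to $O(\log K)$. This would put both rules on a par with the equal and proportional splits.

### 1.2 Correcting the Logarithmic Bound

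This work began as an attempt to simplify the proof of that theorem. **No proof at full strength exists, because the theorem is false as stated.** Users with high standalone costs can lose by admitting users with low standalone costs, even when the newcomers can be served for free. The population may then separate into order $\sqrt K$ expensive groups where one would suffice.

**Contributions:** In the general model of [2], with non-negative monotone costs, we prove the following.

1. The $O(\log K)$ bound fails even when a coalition's cost is the largest standalone cost among its members, and even when the stable structure is unique.
2. The SPoA equals $\sqrt{2K}$ up to an additive error of at most 3. The upper bound takes one integration and the Cauchy–Schwarz inequality. It needs no cost truncation, no lemma on the signs of payments and no auxiliary linear program.
3. The logarithmic bound holds on instances where some social optimum has only non-negative egalitarian payments. The argument in [2] uses this assumption implicitly.

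## 2 Related Work

### 2.1 Coalition Formation with Equal Sharing

Farrell and Scotchmer [3] studied partnerships that divide their output equally. They observed that able members exclude less able ones, so that groups are inefficiently small. Our counterexample is a quantitative instance of this effect, built on the airport cost function of Littlechild and Owen [4]. For hedonic games in which all members of a coalition have the same utility, Caskurlu and Kizilkaya [5] determined the price of anarchy with respect to total utility. Our objective is total cost.

### 2.2 Inefficiency of Cost-Sharing Mechanisms

The closest works are [1] and [2]. Besides the bound quoted above, [1] proves that the equal and proportional splits have SPoA $\Theta(\log K)$. For ride-sharing in pairs, Chau, Shen and Zhou [6] bound the egalitarian ratio by $3/2$, which is better than our general bound at $K=2$.

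The upper bounds in [1, 2] remove the members of an optimal coalition one at a time, as Epstein, Feldman and Mansour [7] did for connection games. We use that idea for Theorem 3. The grid in the lower bound of Theorem 2 adapts the layout of the equal-split example in [1]. We are not aware of an earlier superlogarithmic lower bound for the egalitarian split in this model.

## 3 Model and Notations

### 3.1 Coalitions and Costs

Let $\mathcal N$ be a finite set of participants. A *feasible coalition* is a non-empty subset with at most $K$ members, and a *coalition structure* $\mathcal P$ is a partition of $\mathcal N$ into feasible coalitions. Throughout, the cost function is non-negative and *monotone*:
$$0\le C(S)\le C(G)\qquad\text{whenever } S\subseteq G .$$
We write $C_i\triangleq C(\{i\})$ for the standalone cost of $i$, and $C(\mathcal P)\triangleq\sum_{G\in\mathcal P}C(G)$.

### 3.2 Cost-Sharing Mechanisms

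A mechanism charges each $i\in G$ a payment $p_i(G)$, with $\sum_{i\in G}p_i(G)=C(G)$. The utility of $i$ is the saving $C_i-p_i(G)$. The **egalitarian split** gives every member the utility
$$\sigma(G)\triangleq\frac{\sum_{i\in G}C_i-C(G)}{|G|},\qquad\text{so that}\qquad p_i(G)=C_i-\sigma(G).$$
As in [2], payments may be negative. The **Nash bargaining solution** maximizes the product of the members' utilities, among divisions that leave all utilities non-negative.

### 3.3 Stable Coalition Structures

A feasible coalition *blocks* $\mathcal P$ if each of its members has strictly greater utility in it than in $\mathcal P$. A structure is *stable* if no feasible coalition blocks it. Singletons have utility zero, so all utilities in a stable structure are non-negative.

If $\sigma(G)\ge0$, the two mechanisms agree on $G$ by the AM–GM inequality. If $\sigma(G)<0$, every division gives some member negative utility. Such a $G$ can neither belong to a stable structure nor block a structure whose utilities are non-negative. Hence the two mechanisms have the same stable structures, and it suffices to treat the egalitarian split.

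### 3.4 Strong Price-of-Anarchy

A *social optimum* $\mathcal P^*$ is a coalition structure of least cost. Define
$$\mathsf{SPoA}_K\triangleq\sup\frac{C(\hat{\mathcal P})}{C(\mathcal P^*)},$$
where the supremum is over all instances with $C(\mathcal P^*)>0$ and all their stable structures $\hat{\mathcal P}$. This is the quantity $\mathsf{SPoA}^{C,\mathrm{ega}}_K=\mathsf{SPoA}^{C,\mathrm{ns}}_K$ of [2].

## 4 Outline of Results

Each theorem applies to both mechanisms of Section 3.2. The proofs are in the Appendix and rely on no result from [1] or [2]. We begin with the counterexample.

**Theorem 1.** *Let $m\ge1$ be an integer and $K\ge m(m+3)/2$. There is an instance with $C(G)=\max_{i\in G}C_i$ that has exactly one stable structure, and this structure costs $(m+1)/2$ times the social optimum. In particular, $\mathsf{SPoA}_K=\Omega(\sqrt K)$.*

**Remarks:** This cost is the fare of a taxi whose passengers board together and alight at different points along one road. It is submodular, so assuming submodularity does not restore the logarithmic bound. Neither does choosing the best stable structure.

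The next theorem replaces [2, Theorem 2]. It also removes the logarithmic factor from the bound in [1].

**Theorem 2.** *For non-negative monotone costs and every $K\ge1$,*
$$\sqrt{2K}-3\;\le\;\mathsf{SPoA}_K\;\le\;\sqrt{2K}.$$

A logarithmic bound survives under an additional assumption. Let $\mathcal H_k\triangleq\sum_{s=1}^k1/s$, with $\mathcal H_0=0$.

**Theorem 3.** *Let the costs be non-negative and monotone. Suppose that $\mathcal P$ is a coalition structure whose egalitarian payments satisfy $p_i(G)\ge0$ for all $i\in G\in\mathcal P$. Then every stable structure $\hat{\mathcal P}$ satisfies*
$$C(\hat{\mathcal P})\le(1+\mathcal H_{K-1})\,C(\mathcal P).$$

**Remarks:** This assumption locates the gap in [2]. That proof starts from an optimal coalition $H_1$ and deletes members $i_1,i_2,\dots$ to obtain a chain $H_1\supset H_2\supset\cdots$ with $p_{i_s}(H_s)\ge0$. It then bounds $\sum_s p_{i_s}(H_s)$ by a linear program called (M1). The last constraint of (M1) is
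$$C(H_1)+K\,C_{i_s}-\sum_{t=1}^K C_{i_t}\ge0\qquad\text{for all } s.$$
This says that $p_{i_s}(H_1)\ge0$, which does not follow from $p_{i_s}(H_s)\ge0$.

For example, take the instance of Theorem 1 with $m=3$ and $K=9$, where $H_1=\mathcal N$. Deleting members in order of decreasing standalone cost makes every $p_{i_s}(H_s)$ positive. Yet $\sigma(H_1)=17/9$, so a member with standalone cost 1 pays $-8/9$ in $H_1$.

## 5 Conclusion

For non-negative monotone costs, egalitarian-split and Nash bargaining cost-sharing have SPoA $\sqrt{2K}-O(1)$. In the worst case they are therefore asymptotically less efficient than the equal and proportional splits. A logarithmic guarantee remains when some optimum requires no negative payment.

These findings do not affect the conditional $\Omega(\log K)$ lower bound for polynomial-time mechanisms in [2], or the experiments reported there. Our examples belong to the general coalition model. We leave open whether the particular costs arising in P2P energy sharing admit a better bound.

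## References

[1] C.-K. Chau and K. Elbassioni. Quantifying inefficiency of fair cost-sharing mechanisms for sharing economy. *IEEE Transactions on Control of Network Systems*, DOI 10.1109/TCNS.2017.2763747. Full version: arXiv:1511.05270.

[2] S. C.-K. Chau, K. Elbassioni and Y. Zhou. Approximately socially-optimal decentralized coalition formation with application to P2P energy sharing. arXiv:2009.08632.

[3] J. Farrell and S. Scotchmer. Partnerships. *Quarterly Journal of Economics* 103(2):279–297, 1988.

[4] S. C. Littlechild and G. Owen. A simple expression for the Shapley value in a special case. *Management Science* 20(3):370–372, 1973.

[5] B. Caskurlu and F. E. Kizilkaya. On hedonic games with common ranking property. arXiv:2205.11939.

[6] S. C.-K. Chau, S. Shen and Y. Zhou. Decentralized ride-sharing and vehicle-pooling based on fair cost-sharing mechanisms. *IEEE Transactions on Intelligent Transportation Systems*. arXiv:2007.08064.

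[7] A. Epstein, M. Feldman and Y. Mansour. Strong equilibrium in cost sharing connection games. *Games and Economic Behavior* 67(1):51–68, 2009.

# Appendix

## A Proofs of Theoretical Results

### A.1 Preliminaries

Given a structure $\hat{\mathcal P}$, let $\hat u_i$ be the utility of $i$ in it and let $\hat p_i=C_i-\hat u_i$ be the payment. Then $C(\hat{\mathcal P})=\sum_{i\in\mathcal N}\hat p_i$.

We use two restatements of the definitions. First, $\hat{\mathcal P}$ is stable if and only if
$$\sigma(S)\le\max_{i\in S}\hat u_i\qquad\text{for every feasible } S. \tag{1}$$
Second, for every feasible $S$ and real $t$,
$$\sigma(S)\le t\iff\sum_{i\in S}(C_i-t)\le C(S), \tag{2}$$
and equality on one side is equivalent to equality on the other.

### A.2 Counterexample to the Logarithmic Bound

**Proof of Theorem 1.** For $\ell=1,\dots,m$, take a class $B_\ell$ of $\ell+1$ participants, each with standalone cost $\ell$. Put $C(S)=\max_{i\in S}C_i$. There are $m(m+3)/2\le K$ participants, so every non-empty subset is feasible. Let
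$$t_\ell\triangleq\sigma(B_\ell)=\ell-\frac{\ell}{\ell+1}>\ell-1 .$$

Suppose that $B_\ell$ is the highest class that a coalition $S$ meets. In the sum $\sum_{i\in S}(C_i-t_\ell)$, each member of $B_\ell$ contributes $\ell/(\ell+1)$, and every other member contributes a negative amount. The sum is therefore at most $\ell=C(S)$, with equality only if $S=B_\ell$. By (2),
$$\sigma(S)\le\sigma(B_\ell),\qquad\text{with equality only if } S=B_\ell. \tag{3}$$
By (1), the structure $\{B_1,\dots,B_m\}$ is stable.

In any other structure, let $\ell$ be the largest index for which $B_\ell$ is not one of the coalitions. Each member of $B_\ell$ then lies in a coalition $S\ne B_\ell$ whose highest class is $B_\ell$. By (3), $B_\ell$ blocks. So the stable structure is unique.

Its cost is $1+\dots+m=m(m+1)/2$. The structure $\{\mathcal N\}$ costs $m$, which is optimal, so the ratio is $(m+1)/2$. Taking $m$ as large as $K$ allows gives $\Omega(\sqrt K)$. ∎

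### A.3 Upper Bound on SPoA

**Proof of the upper bound in Theorem 2.** Let $\hat{\mathcal P}$ be stable and fix $G\in\mathcal P^*$. For $0\le t\le C(G)$, define
$$S_t\triangleq\{i\in G:\ \hat u_i\le t<C_i\}.$$
If $S_t$ is non-empty, then $\sigma(S_t)\le t$ by (1). Hence (2) and monotonicity give
$$\sum_{i\in S_t}(C_i-t)\le C(G), \tag{4}$$
which also holds when $S_t$ is empty.

Integrate (4) over $t\in[0,C(G)]$, and write $x^+=\max\{x,0\}$. Participant $i$ belongs to $S_t$ exactly when $t\in[\hat u_i,C_i)$. This interval has length $\hat p_i^{\,+}$. It lies in $[0,C(G)]$ because $\hat u_i\ge0$ and $C_i\le C(G)$. Thus $i$ contributes $(\hat p_i^{\,+})^2/2$ to the integral, and
$$\frac12\sum_{i\in G}(\hat p_i^{\,+})^2\le C(G)^2 .$$
By the Cauchy–Schwarz inequality,
$$\sum_{i\in G}\hat p_i\le\Big(|G|\sum_{i\in G}(\hat p_i^{\,+})^2\Big)^{1/2}\le\sqrt{2K}\;C(G).$$
Summing over $G\in\mathcal P^*$ gives $C(\hat{\mathcal P})\le\sqrt{2K}\,C(\mathcal P^*)$. ∎

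### A.4 Lower Bound on SPoA

Sections A.2 and A.3 already show that $\mathsf{SPoA}_K=\Theta(\sqrt K)$. The next example is needed only for the sharp constant.

**Proof of the lower bound in Theorem 2.** The claim is trivial for $K=1$. For $K\ge2$, put $q=\lfloor\sqrt{2K}\rfloor\ge2$ and $M=K-1+q$. Then
$$\frac{q(q+1)}2\le K+\frac q2\le M\le Kq, \tag{5}$$
where the last inequality holds because $Kq-M=(K-1)(q-1)$.

Arrange $K^2$ participants in a square grid with columns numbered $0,\dots,K-1$. For non-empty $S$, set
$$C(S)=\begin{cases}j+q,&\text{if $S$ is a single participant in column $j$},\\ M,&\text{if $|S|\ge2$ and $S$ lies in one row},\\ Kq,&\text{if $S$ meets at least two rows}.\end{cases}$$
This function is monotone, since $j+q\le M\le Kq$.

Let $\hat{\mathcal P}$ consist of the columns. Each member of column $j$ pays $q$ and has utility $j$. To check (1), take a feasible $S$ and let $j$ be the highest column it meets. We show that $\sigma(S)\le j$.

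- If $S$ is a singleton, then $\sigma(S)=0\le j$.
- If $|S|\ge2$ and $S$ lies in one row, the numbers $C_i-j$ for $i\in S$ are distinct integers not exceeding $q$. Their sum is at most $q(q+1)/2\le M=C(S)$, so (2) applies.
- If $S$ meets at least two rows, then $\sum_{i\in S}(C_i-j)\le|S|\,q\le Kq=C(S)$, so (2) applies again.

Hence $\hat{\mathcal P}$ is stable. It costs $K^2q$, whereas the partition into rows costs $KM$. Since $q(q-1)\le2M$ by (5),
$$\mathsf{SPoA}_K\ge\frac{Kq}{M}=q-\frac{q(q-1)}{M}\ge q-2>\sqrt{2K}-3 .$$
∎

### A.5 Non-negative Payments

**Proof of Theorem 3.** Fix $G\in\mathcal P$ and number its members $1,\dots,k$ so that $\hat u_1\le\dots\le\hat u_k$. The assumption says that $C_i\ge\sigma(G)$ for all $i\in G$. For $s<k$, condition (1) and monotonicity therefore give
$$\hat u_s\ge\sigma(\{1,\dots,s\})\ge\sigma(G)-\frac{C(G)}s .$$
Applying (1) to $G$ itself gives $\hat u_k\ge\sigma(G)$. Adding these inequalities,
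$$\sum_{i\in G}\hat p_i\le\sum_{i\in G}C_i-k\,\sigma(G)+\mathcal H_{k-1}\,C(G)=(1+\mathcal H_{k-1})\,C(G).$$
Summing over $G\in\mathcal P$ and using $k\le K$ completes the proof. ∎
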